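# The Shapley Value for the Number of Answers to a Regular Path Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalil and Kimelfeld showed that the Shapley value of an edge for one answer to a regular path query has a multiplicative approximation scheme (FPRAS) exactly when the language of the query is finite, assuming NP ⊄ BPP. We ask about the contribution of an edge to the whole result, that is, its Shapley value for the number of answers. We keep their model, in which the query is fixed and some edges may be exogenous, and their complexity assumption.

The sum over all answers can be approximable although its terms are not. We introduce a decidable class of regular languages, the *trimmable* ones, which contains every finite language and its Kleene star. Every trimmable language admits an FPRAS. For every other regular language without the empty word, no polynomial-time algorithm achieves even the ratio $2^{\eta m}$ on acyclic graphs with $m$ edges, for some $\eta>0$. This classifies the languages without the empty word on general graphs, and all regular languages on acyclic graphs. For the contribution of vertices we classify all regular languages on general graphs, and the tractable class is strictly larger. For conjunctive regular path queries, whose atoms may accept the empty word, we prove that the existence of an FPRAS for edges is undecidable.

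## 1 Introduction

A graph database is a directed graph with labeled edges. A regular path query (RPQ) returns the pairs of vertices that are joined by a path whose label belongs to a given regular language. A conjunctive RPQ (CRPQ) combines several such conditions. One way to explain the result of a query is to treat the data items as players in a cooperative game and to score each by its Shapley value [18]. Livshits et al. [15] developed this approach for relational queries.

Khalil and Kimelfeld [14] brought the approach to path queries. They measure the contribution of an edge or a vertex to a specified answer. Under the usual complexity assumptions, they prove that a CRPQ without redundant atoms admits a multiplicative approximation only if all of its languages are finite. This excludes every query that needs the Kleene star.

Often, however, no answer is singled out. The operator of a network may want to know which links account for its connectivity as a whole. The natural wealth function is then the number of answers, and we call the resulting score the *total Shapley value*. It is the sum of the values for the individual answers, but it need not inherit their hardness. Take the query $a^*$. If adding an edge from $u$ to $v$ connects some new pair, then $(u,v)$ is itself a new pair. This one term keeps the sum large enough for sampling to work. For which languages does something like this happen?

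To our knowledge, the question has not been considered. For counts over relational conjunctive queries, Livshits et al. [15] give an FPRAS, which relies on every answer having a witness of bounded size. Standke and Kimelfeld [19] study exact computation for other aggregates over such queries. Bienvenu, Figueira and Lafourcade [2, 3] extend the hardness of exact computation to large classes of recursive queries, all of them Boolean. Feng, Fu and Guo [10] give an FPRAS for two-terminal reliability and prove #BIS-hardness for its complement, for a fixed pair of terminals. In game theory, the Shapley value of the links of an undirected network is known as the position value [4].

**Contribution.** We study data complexity, on inputs that may contain exogenous items. The negative results on approximation assume NP ⊄ BPP.

1. Exact computation for RPQs has the same frontier as for one answer (Theorem 4.1).
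2. Approximation has a different frontier (Theorem 5.3). An RPQ without the empty word has an FPRAS for edges if and only if its language is *trimmable*, and this property is decidable. In the hard cases, even an exponential ratio is unattainable on acyclic graphs. On acyclic graphs the classification covers all RPQs.
3. For CRPQs, with the empty word allowed, the existence of an FPRAS for edges is undecidable, even if only one atom has an infinite language (Theorem 6.1).
4. For vertices we give a decidable dichotomy for all RPQs (Theorem 7.2). Edges and vertices have the same approximable queries in [14], but here they differ.

The following table illustrates the results on approximation.

| Language | One answer [14] | Total, edges | Total, vertices |
|---|---|---|---|
| finite | FPRAS | FPRAS | FPRAS |
| $a^*$, $(aa)^+$, $(ab\cup c)^*$ | hard | FPRAS | FPRAS |
| $b^*a$, $a^*b^*$, $a\cup(aa)^+$ | hard | hard | FPRAS |
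| $ab^*c$ | hard | hard | hard |

The inapproximability in [14] comes from the NP-hardness of testing whether a value is zero. That method cannot prove our dichotomy, since the zero test is easy for some hard languages (Remark 5.8). Our reduction separates positive values of different exponential orders.

**Paper organization.** Sections 2 and 3 give the definitions. Sections 4 and 5 treat exact computation and approximation for RPQs. Section 6 treats CRPQs, Section 7 treats vertices, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Graphs and Path Queries

A *graph* over a finite alphabet $\Sigma$ is a pair $G=(V,E)$ with $V$ finite and $E\subseteq V\times\Sigma\times V$. We write $n=|V|$ and $m=|E|$. Paths may repeat vertices and edges. The empty path at a vertex has the label $\varepsilon$.

We identify an RPQ with its regular language $L$. An *$L$-path* is a path with label in $L$, and $L(G)$ is the set of pairs $(s,t)$ joined by an $L$-path. A *CRPQ* $q$ is a conjunction of atoms $(x,L,y)$, where $x$ and $y$ are variables. The set $q(G)$ of *answers* consists of the assignments of vertices to variables that satisfy all atoms. As in [14], all variables are free.

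### 2.2 The Shapley Value

A game is a function $\nu$ on the subsets of a finite set $A$ of players, with $\nu(\emptyset)=0$. The Shapley value of $a\in A$ is

$$\sum_{B\subseteq A\setminus\{a\}}\frac{|B|!\,(|A|-|B|-1)!}{|A|!}\,\bigl(\nu(B\cup\{a\})-\nu(B)\bigr).\tag{1}$$

This is the expected marginal contribution of $a$ to its predecessors in a uniformly random order. It is linear in $\nu$. It is unchanged when we delete a *null* player, that is, one whose marginal contribution is always zero. The coefficient of $B$ in (1) is at least $|A|^{-|B|-1}$.

For integers $i,j\ge0$, let

$$I(i,j)=\int_0^1p^i(1-p)^j\,dp=\frac{i!\,j!}{(i+j+1)!}.$$

The coefficient of $B$ equals $I(|B|,|A|-|B|-1)$. Hence (1) equals Owen's integral [16]

$$\int_0^1\mathbb E_p\bigl[\nu(B\cup\{a\})-\nu(B)\bigr]\,dp,\tag{2}$$

where $B$ contains each player other than $a$ independently with probability $p$.

An *FPRAS* returns, with probability at least $1-\delta$, an estimate within a factor $1+\xi$ of the true value. Its running time is polynomial in the input size, $1/\xi$ and $\log(1/\delta)$.

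We call a problem *exponentially inapproximable* if there is an $\eta>0$ with the following property: a randomized polynomial-time algorithm that achieves the ratio $2^{\eta m}$ with probability at least $2/3$ would imply NP ⊆ BPP.

## 3 The Total Shapley Value of Edges

The edges of the input graph are partitioned into the *endogenous* edges $E_{\mathsf n}$, which are the players, and the *exogenous* edges $E_{\mathsf x}$, which are always present. For $B\subseteq E_{\mathsf n}$, let $G_B=(V,E_{\mathsf x}\cup B)$. We define $\mathrm{Total}\langle q\rangle(G,e)$ as the Shapley value of $e$ in the game

$$B\mapsto |q(G_B)|-|q(G_\emptyset)|.$$

Each fixed query gives a computational problem.

> **Problem** $\mathsf{TotalShapley}\langle q\rangle$
>
> **Input:** A graph $G$ and an endogenous edge $e$.
>
> **Goal:** Compute $\mathrm{Total}\langle q\rangle(G,e)$.

The value $\mathrm{Shapley}\langle q\rangle(G,\vec u,e)$ of [14] is obtained by counting only the answer $\vec u$. By linearity,

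$$\mathrm{Total}\langle q\rangle(G,e)=\sum_{\vec u}\mathrm{Shapley}\langle q\rangle(G,\vec u,e).\tag{3}$$

For $B\subseteq E_{\mathsf n}\setminus\{e\}$, we say that $e$ *creates* the answers in $q(G_{B\cup\{e\}})\setminus q(G_B)$ *at $B$*. We also call these answers *new*. The total value is positive exactly when $e$ creates an answer at some $B$.

All our approximation schemes use the sampling argument of [14, 15].

**Lemma 3.1.** *If every positive total value for $q$ is at least the reciprocal of a fixed polynomial in the input size, then $\mathsf{TotalShapley}\langle q\rangle$ has an FPRAS. In particular, this holds if every edge with a positive value creates an answer at a set whose size is bounded by a constant.*

*Proof.* Marginal contributions lie between $0$ and $n^{O(1)}$ and are computable in polynomial time. By Hoeffding's inequality, their average over polynomially many random orders achieves any inverse-polynomial additive error. If the value is zero, then every sample is zero. Otherwise, the assumed lower bound turns the additive guarantee into a multiplicative one. The last statement follows from the bound on the coefficients in (1). ∎

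## 4 Complexity of Exact Computation

**Theorem 4.1.** *Let $L$ be regular. If all words of $L$ have length at most two, then $\mathsf{TotalShapley}\langle L\rangle$ is solvable in polynomial time. Otherwise, it is $\mathrm{FP}^{\#\mathrm P}$-complete under Turing reductions.*

*Proof.* The same dichotomy holds for one answer, and its hardness part holds on acyclic graphs [14, Section 4]. The upper bounds therefore follow from (3).

For hardness, take an instance $(G,s,t,e)$ with $G$ acyclic and $s\ne t$. Edges that enter $s$ or leave $t$ lie on no path from $s$ to $t$, so we may assume that there are none. Obtain $G^s$ by deleting the edges that leave $s$, obtain $G^t$ by deleting the edges that enter $t$, and obtain $G^{st}$ by deleting both. Write $T(H)=\mathrm{Total}\langle L\rangle(H,e)$, with $T(H)=0$ if $e$ was deleted.

Passing to $G^s$ annuls the terms of (3) with source $s$. It preserves all other terms, since no path with another source uses a deleted edge. The same holds for $G^t$ and the target $t$. Thus

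$$\mathrm{Shapley}\langle L\rangle(G,(s,t),e)=T(G)-T(G^s)-T(G^t)+T(G^{st}).\qquad∎$$

## 5 Complexity of Approximation

### 5.1 Results

The argument for $a^*$ worked because part of a matching path could be exchanged for any other matching path with the same ends. The following definition isolates this property.

**Definition 5.1.** A pair of words $(\lambda,\rho)$ is *stable* for $L$ if $\lambda L\rho\subseteq L$.

A *marked word* of $L$ is a triple $(\alpha,\sigma,\beta)$ with $\sigma\in\Sigma$ and $\alpha\sigma\beta\in L$. It is *reducible* if there are factorizations $\alpha=\lambda\alpha'$ and $\beta=\beta'\rho$ such that

$$\lambda\rho\ne\varepsilon,\qquad \alpha'\sigma\beta'\in L,\qquad (\lambda,\rho)\text{ is stable}.$$

The language $L$ is *trimmable* if it has finitely many irreducible marked words.

**Example 5.2.**

- Finite languages are trimmable. So are $F^*$ and $F^+$ for finite $F$: keep the factor from $F$ that contains the mark.
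- Cofinite languages are trimmable. Suppose that $L$ contains all words of length at least $D\ge1$. In a word of length at least $2D$, keep a factor of length $D$ that contains the mark.
- The language $b^*a$ is not trimmable. In $(\varepsilon,b,b^ja)$, no proper factor that contains the mark belongs to the language. The same argument applies to $ab^*c$.
- The language $a^*b^*\setminus\{\varepsilon\}$ is not trimmable. It contains $b$, so no pair $(\varepsilon,a^i)$ with $i\ge1$ is stable. Hence every $(\varepsilon,a,a^j)$ is irreducible.
- Adding one word can destroy trimmability. For $a\cup(aa)^+$, a stable pair of total length $i\geq 1$ would put both $a^{i+1}$ and $a^{i+2}$ in the language. So all its marked words are irreducible.

**Theorem 5.3.** *Let $L$ be a regular language.*

1. *If $L$ is trimmable, then $\mathsf{TotalShapley}\langle L\rangle$ has an FPRAS.*
2. *If $L\setminus\{\varepsilon\}$ is not trimmable, then $\mathsf{TotalShapley}\langle L\rangle$ is exponentially inapproximable. This holds even on acyclic graphs with the promise that the value is positive.*

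*Moreover, it is decidable whether a given regular language is trimmable.*

A positive value lies between $2^{-m}/m$ and $m^2$. Under the promise, a ratio of $2^{O(m)}$ is therefore trivial, and part 2 is optimal up to the constant in the exponent.

On an acyclic graph, the empty word contributes exactly the $n$ pairs $(x,x)$, so it does not affect the game. This gives the following classification.

**Corollary 5.4.** *Assume NP ⊄ BPP, and let $L$ be regular. If $\varepsilon\notin L$, then $\mathsf{TotalShapley}\langle L\rangle$ has an FPRAS if and only if $L$ is trimmable. For arbitrary $L$, it has an FPRAS on acyclic graphs if and only if $L\setminus\{\varepsilon\}$ is trimmable.*

### 5.2 Proof of Hardness

By the observation before Corollary 5.4, we may assume that $\varepsilon\notin L$. We first find irreducible marked words of prescribed lengths. We then encode vertex cover along such a word. Finally, we use irreducibility to annul every term of (3) but one.

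**Lemma 5.5.** *Trimmability is decidable. If a regular language $L$ is not trimmable, then $L$ or its reversal has irreducible marked words $(\alpha,\sigma,\beta_1\beta_2^{\,i}\beta_3)$ for all $i\ge0$, where $\alpha,\sigma,\beta_1,\beta_2,\beta_3$ are fixed and $\beta_2\neq\varepsilon$.*

*Proof.* Let $h\colon\Sigma^*\to M$ be a morphism to a finite monoid that recognizes $L$. By adjoining a new identity, we may assume that only $\varepsilon$ is mapped to $1$. As in the Schützenberger product, define the *profile* of a word by

$$\pi(w)=\{(h(w'),h(w'')) : w=w'w''\}.$$

The profile determines $h(w)$, and for each letter $a$,

$$\pi(wa)=\{(x,y\,h(a)):(x,y)\in\pi(w)\}\cup\{(h(wa),1)\}.$$

So the words with a given profile form an effectively constructible regular language.

Whether $(\alpha,\sigma,\beta)$ is a marked word depends only on $\pi(\alpha)$, $\sigma$ and $\pi(\beta)$. So does its reducibility, which asks for $(x,x')\in\pi(\alpha)$ and $(y',y)\in\pi(\beta)$ with

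$$(x,y)\ne(1,1),\qquad x'h(\sigma)y'\in h(L),\qquad x\,h(L)\,y\subseteq h(L).$$

Hence $L$ fails to be trimmable exactly when some irreducible triple of two profiles and a letter involves a profile shared by infinitely many words. This is decidable. Applying the pumping lemma to the words of that profile gives the required family. ∎

Reversing both the language and all edges preserves total values. We therefore assume that the family of Lemma 5.5 exists for $L$ itself.

We reduce from the gap version of vertex cover. There are rational constants $0<\gamma_0<\gamma_1<1$ such that, for a simple undirected graph $\Gamma$ with $k$ vertices and minimum vertex cover size $\tau$, it is NP-hard to distinguish $\tau\le\gamma_0k$ from $\tau\ge\gamma_1k$ [13].

Two ideas in the construction have precedents. A path that selects a cover appears in the work of Duan and Xu on connectivity-preserving cuts [9]. Players that must be present, together with players that must be absent, produce exponentially small Shapley values in the work of Reshef et al. [17].

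**The skeleton.** Let $\Gamma$ have the vertices $1,\dots,k$ and the edges $f_1,\dots,f_r$, where $r\ge1$. Put $K=k^2$ and $N=k^3$. From the family, choose $(\alpha,\sigma,\beta)$ such that $\ell=|\beta|$ satisfies

$$2r+1+N\le\ell\le 2r+1+N+O(1).$$

Index the letters of $w=\alpha\sigma\beta$ as $\sigma_{-|\alpha|},\dots,\sigma_\ell$, so that $\sigma_0$ is the marked letter.

Each vertex of the skeleton has a level between $-|\alpha|-1$ and $\ell$. Each edge goes from some level $j-1$ to level $j$ and has the label $\sigma_j$. Edges are exogenous unless stated otherwise.

- **Spine.** There is a vertex $v_j$ on each level $j\notin\{2,4,\dots,2r\}$, and an edge $v_{j-1}\to v_j$ whenever both ends exist. Let $s=v_{-|\alpha|-1}$ and $t=v_\ell$. The edge $v_{-1}\to v_0$ is the endogenous edge $e$. The last $N$ edges of the spine, the *tail edges*, are also endogenous.
- **Choices.** For each $j\le r$ and $i\in f_j$, there is a vertex $c_{j,i}$ on level $2j$. It has an incoming edge from $v_{2j-1}$, and an endogenous *choice edge* to $v_{2j+1}$.
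- **Lanes.** For each $i\le k$, there is a path $g_{i,1}\to\dots\to g_{i,2r-1}$ on the levels $1,\dots,2r-1$. There is an edge $g_{i,2j-1}\to c_{j,i}$ whenever $i\in f_j$.
- **Switches.** For each $i\le k$, there are $K$ vertices $z_{i,1},\dots,z_{i,K}$ on level $0$. Each has an edge to $g_{i,1}$. Each also has an endogenous incoming edge from $v_{-1}$, called a *switch of $i$*.

The skeleton has $O(k^3)$ vertices and edges. A set $B\subseteq E_{\mathsf n}\setminus\{e\}$ *selects* $i$ if it contains the choice edge of some $c_{j,i}$. We call $B$ *good* if:

1. $B$ contains every tail edge;
2. for every $j\le r$, it contains the choice edge of some $c_{j,i}$;
3. it contains no switch of a selected $i$.

Suppose that the available endogenous edges are $B\cup\{e\}$. A path from $s$ to $t$ through $e$ exists exactly when conditions 1 and 2 hold.

A path from $s$ to $t$ that avoids $e$ must use a switch of some $i$, follow lane $i$, and then use the choice edge of some $c_{j,i}$. Conversely, under conditions 1 and 2, such a switch and choice edge always extend to a path from $s$ to $t$. Therefore:

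> **(G)** $B$ is good if and only if the skeleton has a path from $s$ to $t$ with the endogenous edges $B\cup\{e\}$, and has none with $B$ alone.

Let $P(\Gamma)=\int_0^1\Pr_p[B\text{ is good}]\,dp$.

**Lemma 5.6.** *We have $P(\Gamma)>0$. Suppose that, from $\Gamma$, one can construct in polynomial time an instance of a problem that has $O(k^3)$ edges and a value between $P(\Gamma)$ and $k^{O(1)}P(\Gamma)$. Then that problem is exponentially inapproximable.*

*Proof.* By condition 2, the selected vertices cover $\Gamma$. Conditioning on the choice edges therefore gives

$$\Pr_p[B\text{ is good}]\le p^N(1-p)^{K\tau}.$$

For a lower bound, fix a minimum cover and, for every $f_j$, one endpoint in that cover. The set $B$ is good if it contains the tail, exactly the $r$ corresponding choice edges, and no switch of a vertex in the cover. This event has probability $p^{N+r}(1-p)^{K\tau+r}$. Integrating, we obtain

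$$0<I(N+r,K\tau+r)\le P(\Gamma)\le I(N,K\tau).$$

Put $\tau_0=\lfloor\gamma_0k\rfloor$ and $\tau_1=\lceil\gamma_1k\rceil$, and define

$$Y=I(N+r,K\tau_0+r),\qquad Z=I(N,K\tau_1).$$

Then $P(\Gamma)\ge Y$ if $\tau\le\gamma_0k$, and $P(\Gamma)\le Z$ if $\tau\ge\gamma_1k$.

The function $I$ is symmetric, and

$$\frac{I(i,j+1)}{I(i,j)}=\frac{j+1}{i+j+2}.$$

This ratio is at least $1/(i+j+2)$, and it is at most $1/2$ when $j\le i$. Since $K\tau_1\le N$, we get

$$Y\ge(2N+2r+2)^{-2r}\,I(N,K\tau_0),\qquad Z\le2^{-K(\tau_1-\tau_0)}\,I(N,K\tau_0).$$

As $r\le k^2$, it follows that

$$Y/Z\ge2^{(\gamma_1-\gamma_0)k^3-O(k^2\log k)}.$$

Suppose that the instance has $m\le Ck^3$ edges, and choose $\eta>0$ with $2\eta C<\gamma_1-\gamma_0$. For large $k$, an estimate with ratio $2^{\eta m}$ exceeds $\sqrt{YZ}$ in the first case and is below $\sqrt{YZ}$ in the second. This comparison takes polynomial time, so it decides the gap problem. ∎

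**The shortcuts.** In the skeleton, $e$ may also create answers close to itself, and these could dominate the sum (3). We now make all such answers hold exogenously.

Call $v_j$ a *left* vertex if $j<0$. Call the other spine vertices and the vertices $c_{j,i}$ *right* vertices. For a left vertex $x$ and a right vertex $y$, their levels determine a factorization

$$w=\lambda_x\,w_{xy}\,\rho_y$$

in which $w_{xy}$ contains the mark. We have $\lambda_x\rho_y=\varepsilon$ only for $(x,y)=(s,t)$.

Suppose that $(x,y)\ne(s,t)$ and $w_{xy}\in L$. By irreducibility, $(\lambda_x,\rho_y)$ is not stable. So there is a word $\theta_{xy}$ with

$$\theta_{xy}\in L\qquad\text{and}\qquad\lambda_x\theta_{xy}\rho_y\notin L.\tag{4}$$

Condition (4) depends only on $h(\theta_{xy})$, so we can find such a word of length at most $|M|$. It is nonempty because $\varepsilon\notin L$. Add an exogenous path from $x$ to $y$ with the label $\theta_{xy}$ and with fresh internal vertices. We call it a *shortcut*.

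The only skeleton edge from a left vertex to a right vertex is $e$. No shortcut coincides with $e$, since (4) implies $\theta_{xy}\ne w_{xy}$.

Let $G$ be the resulting graph. Shortcuts lead from lower to higher levels, so $G$ is acyclic. There are $|\alpha|+1=O(1)$ left vertices, so $G$ has $O(k^3)$ edges.

**Lemma 5.7.** *In $G$, the edge $e$ creates the single answer $(s,t)$ at every good set, and creates no answer at any other set.*

*Proof.* Only left vertices can reach a left vertex, and they do so along the spine. From a right vertex, one can follow only skeleton edges to other right vertices.

Thus a path through $e$ joins a left vertex $x$ to a right vertex $y$ and has the label $w_{xy}$. If this label is in $L$ and $(x,y)\ne(s,t)$, then the shortcut already makes $(x,y)$ an answer in $G_\emptyset$. So $e$ can create only $(s,t)$.

A path from $s$ to $t$ that uses the shortcut from $x$ to $y$ has the label $\lambda_x\theta_{xy}\rho_y$, which is outside $L$ by (4). Every skeleton path from $s$ to $t$ has the label $w\in L$. The lemma now follows from (G). ∎

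By (2) and Lemma 5.7, $\mathrm{Total}\langle L\rangle(G,e)=P(\Gamma)$. Lemma 5.6 then gives part 2 of Theorem 5.3.

**Remark 5.8.** For the hard language $L=b^*a$, positivity can be tested in polynomial time. An edge $(u,a,v)$ has a positive value exactly when $(u,v)\notin L(G_\emptyset)$.

For $e=(u,b,v)$, let $R$ be the set of vertices reachable from $u$ by exogenous $b^*$-paths. The value is positive exactly when some $L$-path from $v$ to a vertex $t$ has no edge with its source in $R$, and $(u,t)\notin L(G_\emptyset)$. Indeed, $e$ creates $(u,t)$ at the set of endogenous edges of such a path. Conversely, in an $L$-path for a new answer, the part after the last use of $e$ is such a path.

### 5.3 Proof of Tractability

**Lemma 5.9.** *Suppose that all irreducible marked words of $L$ have length at most $D$. If $e$ creates an answer at $B$, then it creates an answer at some $B'\subseteq B$ with $|B'|<D$.*

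*Proof.* Consider all $L$-paths in $G_{B\cup\{e\}}$ whose ends form a new answer. Among them, choose a path $W$ with the fewest occurrences of $e$ and, subject to this, of minimum length. Let $(s,t)$ be its ends. The path uses $e$. Marking one occurrence gives a marked word $(\alpha,\sigma,\beta)$.

Suppose that this marked word is reducible through the stable pair $(\lambda,\rho)$. Remove the first $|\lambda|$ and the last $|\rho|$ edges of $W$. What remains is an $L$-path $W'$ that contains the marked occurrence.

The path $W'$ is shorter than $W$ and has no more occurrences of $e$. By the choice of $W$, its ends do not form a new answer. So they are joined by an $L$-path $W''$ in $G_B$.

Replace $W'$ by $W''$ inside $W$. The result joins $s$ to $t$, has its label in $\lambda L\rho\subseteq L$, and has fewer occurrences of $e$. This contradicts the choice of $W$.

Hence the marked word is irreducible, and $W$ has at most $D$ edges. Let $B'$ consist of its endogenous edges other than $e$. Then $(s,t)\in L(G_{B'\cup\{e\}})$, while $(s,t)\notin L(G_{B'})$ because $B'\subseteq B$. ∎

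Lemmas 3.1 and 5.9 give part 1, which completes the proof of Theorem 5.3.

**Open problem: the empty word on cyclic graphs.** On general graphs, Theorem 5.3 does not classify a language $L$ such that $L\setminus\{\varepsilon\}$ is trimmable and $L$ is not. The short path found for $L\setminus\{\varepsilon\}$ may be closed, and then its ends are already an answer to $L$.

## 6 Conjunctive Regular Path Queries

### 6.1 Results

For one answer, approximability of a CRPQ is decidable, assuming NP ⊄ BPP. One removes redundant atoms, using the decidability of containment [7], and checks that the remaining languages are finite [14]. For the total value there is no such test.

**Theorem 6.1.** *Assume NP ⊄ BPP. It is undecidable, given an alphabet and a CRPQ $q$ whose atoms may accept $\varepsilon$, whether $\mathsf{TotalShapley}\langle q\rangle$ has an FPRAS. This holds even if only one atom of $q$ has an infinite language.*

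We use the word problem for semigroups. An instance consists of an alphabet $\Delta$, a finite symmetric relation $\mathcal R\subseteq\Delta^+\times\Delta^+$, and words $w_0,w_1\in\Delta^+$.

- It is *valid* if $w_0$ can be rewritten to $w_1$ by steps that replace a factor $\omega$ by $\omega'$, where $(\omega,\omega')\in\mathcal R$.
- It is *finitely refutable* if some morphism $\varphi$ from $\Delta^+$ to a finite semigroup identifies every pair in $\mathcal R$ and has $\varphi(w_0)\ne\varphi(w_1)$.

No decidable set contains all valid instances and no finitely refutable instance (Gurevich and Lewis [12]; see also [11]).

Encoding word problems by constraints on paths is a known technique [1, 6]. Here the input graph obeys no constraints. Instead, we arrange that a violated constraint gives the edge a large Shapley value.

Using fresh letters, let $\Theta=\Delta\cup\{\sigma,\diamond,\#\}$ and $\Sigma=\Theta\cup\{\triangleright,d,\triangleleft\}$. The query $q$ is the conjunction of the following *components*, each with its own two variables.

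- **(A)** $(x,a,y)$, one component for each $a\in\Sigma\setminus\{\sigma\}$.
- **(B)** $(x,\ \sigma\cup\varepsilon,\ y)$.
- **(C)** $(x,\ \Theta^{\le2}\sigma\Theta^{\le2}\cup\diamond,\ y)$.
- **(D)** $(x,\ \sigma\cup\#w_0\#,\ y)$.
- **(E)** $(x,\omega,y)\wedge(x,\ {\diamond}\sigma{\diamond}\cup\omega',\ y)$, one component for each $(\omega,\omega')\in\mathcal R$.
- **(F)** $(x,\ \varepsilon\cup{\triangleright}\,\Theta^*(\sigma\cup\#w_1\#)\,\Theta^*d^*{\triangleleft},\ y)$.

We call (A)–(E) the *finite components*. The answer set of $q$ is the Cartesian product of the answer sets of its components. Theorem 6.1 follows from the next two lemmas.

### 6.2 Proof of Hardness

**Lemma 6.2.** *If the instance is finitely refutable, then $\mathsf{TotalShapley}\langle q\rangle$ is exponentially inapproximable.*

*Proof.* Fix a refuting morphism $\varphi\colon\Delta^+\to S$, and let $S^1$ be $S$ with an identity adjoined. Given $\Gamma$, build the skeleton of Section 5.2 for the triple $(\triangleright,\sigma,d^{\ell-1}{\triangleleft})$, where $\ell=2r+1+N$. Add no shortcuts.

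Delete the edge $v_{-1}\to v_0$, and let $e$ instead be an endogenous loop $(v_0,\sigma,v_0)$. Add the elements of $S^1$ as fresh vertices, and put $U=S^1\cup\{v_0\}$. Then add these exogenous edges:

- $(s,\triangleright,v_0)$, $(v_0,\#,1)$ and $(\varphi(w_0),\#,v_0)$;
- $(x,a,x\varphi(a))$ for all $x\in S^1$ and $a\in\Delta$;
- $(x,\diamond,y)$ for all $x,y\in U$;
- a loop with each label at one further vertex, which has no other edges.

The last vertex ensures that every component always has an answer. The graph has $O(k^3)$ vertices and edges.

We claim that $e$ never creates an answer to a finite component. Component (A) cannot use $e$. In (B)–(E), a matching path through $e$ has its label in $\Theta^*$, so it stays in $U$. We check each case.

- For (B) and (D), the only candidate is $(v_0,v_0)$. It is already an answer through $\varepsilon$ and $\#w_0\#$, respectively.
- For (C), all pairs in $U$ are already joined by $\diamond$-edges.
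- For (E), the first atom forces $x\in S^1$ and $y=x\varphi(\omega)=x\varphi(\omega')$. So the second atom holds exogenously.

For (F), the only answer that $e$ can create is $(s,t)$. A matching path through $e$ exists exactly when conditions 1 and 2 of a good set hold.

Consider a matching path from $s$ to $t$ that avoids $e$. If it began with $(s,\triangleright,v_0)$, it would have to read $\#w_1\#$ inside $U$, since $e$ is the only $\sigma$-edge there. The first $\#$ is followed by a letter of $\Delta$, so it must lead to $1$. The word $w_1$ then leads to $\varphi(w_1)$, which has no outgoing $\#$-edge. This is a contradiction.

The matching paths that avoid $e$ are thus exactly the skeleton paths through a switch. By (G), $e$ creates $(s,t)$ exactly at the good sets.

The marginal contribution of $e$ to the number of answers of $q$ is therefore zero at every set that is not good. At a good set, it is the product of the numbers of answers to the finite components, which lies between $1$ and $k^{O(1)}$. By (2), Lemma 5.6 applies. ∎

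### 6.3 Proof of Tractability

**Lemma 6.3.** *If the instance is valid, then $\mathsf{TotalShapley}\langle q\rangle$ has an FPRAS.*

*Proof.* Suppose that $e$ creates an answer to $q$ at $B$. Write $H=G_B$ and $H^+=G_{B\cup\{e\}}$. Every component has an answer in $H^+$, and at least one component has a new answer.

It suffices to show that a *finite* component has a new answer. In that case, choose paths in $H^+$ that witness this answer and one answer to each other finite component. Component (F) is witnessed by an empty path. The endogenous edges other than $e$ on these paths form a subset of $B$ of bounded size, at which $e$ creates an answer to $q$. Lemma 3.1 then applies.

Assume, for a contradiction, that no finite component has a new answer. By (A), the label of $e$ is $\sigma$. By (B), $e$ is a loop, say at $u$.

Component (F) must have a new answer $(s,t)$. Take a matching path and delete all occurrences of the loop $e$. This shows that $H$ has a path from $s$ to $u$ with label in ${\triangleright}\Theta^*$, and a path from $u$ to $t$ with label in $\Theta^*d^*{\triangleleft}$.

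Let $U$ be the strongly connected component of $u$ in the subgraph of $H$ formed by the edges with labels in $\Theta$. Then:

> **(∗)** No $\Theta^*$-path of $H$ between vertices of $U$ has $\sigma$ or $\#w_1\#$ as a factor of its label.

Otherwise, we could extend that path to a closed $\Theta^*$-path at $u$ and insert it between the two paths above. This would make $(s,t)$ an answer to (F) in $H$.

Suppose that $x,y\in U$ are joined in $H^+$ by a path with label in $\Theta^{\le2}\sigma\Theta^{\le2}$. Since (C) has no new answer, $(x,y)$ satisfies (C) in $H$. By (∗), $H$ then contains $(x,\diamond,y)$.

Applying this to the path $e$ gives the edge $(u,\diamond,u)$. Next, if $H$ contains $(x,a,x')$ and $(x',\diamond,u)$, where $x,x'\in U$ and $a\in\Theta$, then the path labeled $a{\diamond}\sigma$ gives $(x,\diamond,u)$. By induction on the distance to $u$, the graph $H$ contains $(x,\diamond,u)$ for every $x\in U$. Symmetrically, it contains $(u,\diamond,y)$ for every $y\in U$. Hence any two vertices of $U$ are joined in $H^+$ by a path labeled ${\diamond}\sigma{\diamond}$.

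The pair $(u,u)$ satisfies (D) in $H^+$, and therefore in $H$. By (∗), $H$ has edges $(u,\#,x_0)$ and $(y_0,\#,u)$ and a path from $x_0$ to $y_0$ labeled $w_0$. Every $\Delta^+$-path from $x_0$ to $y_0$ in $H$ lies in $U$.

Suppose that such a path has a subpath from $x$ to $y$ labeled $\omega$, where $(\omega,\omega')\in\mathcal R$. Then $(x,y)$ satisfies the corresponding component (E) in $H^+$, and hence in $H$. By (∗), $H$ has a path from $x$ to $y$ labeled $\omega'$.

So the labels of the $\Delta^+$-paths from $x_0$ to $y_0$ in $H$ are closed under rewriting. They include $w_0$, and by validity they include $w_1$. This gives a closed path at $u$ labeled $\#w_1\#$, contrary to (∗). ∎

## 7 The Total Shapley Value of Vertices

Now the vertices are partitioned into $V_{\mathsf n}$ and $V_{\mathsf x}$. For $B\subseteq V_{\mathsf n}$, let $G_B$ be the subgraph induced by $V_{\mathsf x}\cup B$. The problem $\mathsf{TotalShapley}^{\mathsf v}\langle L\rangle$ asks for the Shapley value of an endogenous vertex in the game $B\mapsto|L(G_B)|-|L(G_\emptyset)|$. Lemma 3.1 holds with the same proof.

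The difference from edges is that an end of an answer cannot be bypassed. Only vertices that are ends of no answer can have tiny positive values.

**Definition 7.1.** A *split* of $L$ is a pair $(\alpha,\beta)$ with $\alpha\beta\in L$. It is *inner* if no suffix of $\alpha$ and no prefix of $\beta$ belongs to $L$, where empty and full suffixes and prefixes are included.

It is *reducible* if $\alpha=\lambda\alpha'$ and $\beta=\beta'\rho$, where $\lambda\rho\ne\varepsilon$, $\alpha'\beta'\in L$, and $(\lambda,\rho)$ is stable.

The language $L$ is *vertex-trimmable* if it has finitely many irreducible inner splits.

**Theorem 7.2.** *Let $L$ be any regular language. If $L$ is vertex-trimmable, then $\mathsf{TotalShapley}^{\mathsf v}\langle L\rangle$ has an FPRAS. Otherwise, it is exponentially inapproximable, even on acyclic graphs. It is decidable which case holds.*

*Proof.* Being an irreducible inner split depends only on the profiles of the two words. As in Lemma 5.5, this gives decidability. If $L$ is not vertex-trimmable, it also gives, up to reversal, irreducible inner splits $(\alpha,\beta_1\beta_2^{\,i}\beta_3)$ for all $i\geq 0$, with $\beta_2\ne\varepsilon$.

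*Hardness.* Since these splits are inner, $\varepsilon\notin L$ and $\alpha\ne\varepsilon$. Write $\alpha=\alpha_0\sigma$. For each split $(\alpha,\beta)$ of the family, the marked word $(\alpha_0,\sigma,\beta)$ is irreducible, because a reduction of it would reduce the split. Build the graph $G$ of Section 5.2 from these marked words.

Make the following vertices endogenous: $v_0$, the last $N$ spine vertices, the vertices $c_{j,i}$, and the vertices $z_{i,1},\dots,z_{i,K}$ for all $i$. They take the roles of $e$, the tail edges, the choice edges and the switches, respectively. All other vertices are exogenous.

No shortcut ends at $v_0$, since no suffix of $\alpha$ is in $L$. So paths that end at $v_0$ are labeled by suffixes of $\alpha$, and paths that start there are labeled by prefixes of $\beta$. Thus $v_0$ is an end of no answer, and every $L$-path through $v_0$ uses $e$.

The shortcuts avoid $v_0$ and have exogenous internal vertices. The proof of Lemma 5.7 now shows that $v_0$ creates only $(s,t)$, and does so exactly at the good sets. Its value is $P(\Gamma)$, and Lemma 5.6 applies.

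*Tractability.* Let $D$ bound the lengths of the irreducible inner splits, and let $x$ be a vertex with a positive value. If $x$ is an end of an answer in $G$, then it creates that answer whenever it comes last in the order. Its value is then at least $1/n$.

Otherwise, take a set $B$ at which $x$ creates an answer. Among the $L$-paths in $G_{B\cup\{x\}}$ for new answers, choose one with the fewest visits to $x$ and, subject to this, of minimum length. Split its label at a visit to $x$. The split is inner, because $x$ is an end of no answer.

If the split were reducible, we would get a shorter $L$-subpath that contains this visit. By the choice of the path, the ends of the subpath would be joined by an $L$-path in $G_B$. By stability, substituting that path would give an $L$-path for the same new answer with fewer visits to $x$, a contradiction.

The chosen path therefore has at most $D$ edges. So $x$ creates an answer at a set of at most $D$ vertices, and its value is at least $n^{-D-1}$. In both cases Lemma 3.1 applies. ∎

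A language that contains $\varepsilon$ has no inner splits. Moreover, the proof shows that an irreducible inner split yields an irreducible marked word of the same length. Hence $L$ is vertex-trimmable whenever $L$ or $L\setminus\{\varepsilon\}$ is trimmable.

The converse fails. The languages $b^*a$, $a^*b^*$ and $a\cup(aa)^+$ have no inner splits, yet they are hard for edges. The language $ab^*c$ is hard in both settings, since every split $(a,b^jc)$ is inner and irreducible.

## 8 Concluding Remarks

For the contribution to the whole result of an RPQ, an infinite language is no longer an obstacle in itself. In the cases we classified, approximability depends on whether long matching paths contain short pieces that can be exchanged for arbitrary matching paths. Either plain sampling is an FPRAS, or even an exponential ratio is out of reach unless NP ⊆ BPP. Under the same assumption, no decidable criterion exists for edges and CRPQs that may use the empty word.

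Three questions remain open. The first is the case described at the end of Section 5. The second is whether Theorem 6.1 holds when no atom accepts $\varepsilon$; our proof needs the empty word to force $e$ to be a loop. The third is the classification for graphs without exogenous edges. More languages become tractable there. For example, $a^+\cup b^+$ is not trimmable, but without exogenous edges every edge labeled $a$ or $b$ creates an answer at the empty set.
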